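# The information bound for polynomial-time estimators in the deep partially linear Cox model

Claude

*Autonomous unpublished manuscript*

*Randomized trials, assuming local pseudorandom generators*

**Abstract.** The efficiency theory of the deep partially linear Cox model concerns the exact maximizer of a nonconvex partial likelihood. We ask how much information about the treatment effect is available to estimators that can be computed. We consider a randomized binary treatment with a nonzero effect, and censoring that is independent of the $r$ covariates given treatment. The risk function has known Hölder smoothness $\beta\ge1$ and is built from a fixed, sufficiently large number of sums and univariate Lipschitz maps. We define explicit information numbers $I_1>I_2\ge I_3\ge\cdots$, with $I_k\asymp k^{-2}$, of which $I_1$ is the usual semiparametric information. Under regularity conditions, the local asymptotic minimax variance with unlimited computation is $1/I_1$. If local pseudorandom generators of polynomial stretch exist and $r/(2\beta)>1$ is not an integer, then among polynomial-time estimators it is exactly $1/I_k$, where $k=\lfloor r/(2\beta)\rfloor$. Computation thus leaves the $\sqrt n$ rate intact but multiplies the variance by a factor of order $(r/\beta)^2$. An estimator built from stratified Nelson–Aalen curves comes arbitrarily close to this bound. With no complexity assumption, $1/I_k$ is also the local asymptotic minimax variance over the whole Hölder ball.

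*Key words and phrases.* Censored data, composite function, computational-statistical gap, frailty, semiparametric efficiency.

## 1. Introduction

Neural networks have become a common way to adjust for covariates in survival studies (Katzman et al. (2018)). Their statistical justification rests on composite structure. When an unknown function is assembled from low-dimensional pieces, a network that minimizes empirical risk learns it at a rate that does not depend on the number of covariates (Bauer and Kohler (2019), Schmidt-Hieber (2020)).

Zhong, Mueller and Wang (2022) brought this theory to the partially linear Cox model, in which the hazard given a treatment $Z$ and covariates $X\in[0,1]^r$ is

$$\lambda_0(t)\exp\{\theta_0Z+g_0(X)\}.\tag{1}$$

Sasieni (1992) had computed the information for $\theta_0$, and Huang (1999) had obtained an efficient estimator for additive $g_0$. The central claim of Zhong, Mueller and Wang is that efficiency survives in any dimension, provided composite structure makes $g_0$ learnable faster than $n^{-1/4}$.

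Their estimator is a global maximizer over a class of networks, whereas in practice one runs a gradient method. Yan, Chen and Yao (2025) point out that the efficiency argument needs a condition on the tangent space of the network. They prove asymptotic normality for gradient flow in the kernel regime, where smoothness is measured in the ambient space. Ghosal, Meng and Li (2026) carry the optimization error of a deep Cox estimator as a term in their bounds. It remains open whether any feasible algorithm has the variance promised by the theory and, if none does, what variance should replace it.

We answer both questions for randomized trials, the setting of the simulations of Zhong, Mueller and Wang. One might expect no difficulty here. For a difference in means, a merely consistent regression adjustment is enough for efficiency (Wager et al. (2016)). Hazard ratios behave differently. The part of $g_0$ that has not been learned acts as a frailty, and frailty biases the estimated effect even under randomization (Gail, Wieand and Piantadosi (1984)).

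Let $T$ be the observed time, $\Delta$ the event indicator and $H(t)=e^{\theta_0Z+g_0(X)}\int_0^t\lambda_0$. Define

$$I_k=\inf_{h,a_0,\dots,a_{k-1}}\mathbb E\Big[\Delta\Big\{Z-h(T)-\sum_{j=0}^{k-1}a_j(X)H(T)^j\Big\}^2\Big],\tag{2}$$

where the infimum is over bounded measurable functions. The number $I_1$ is the classical information. It is the bound in Theorem 3.3 of Zhong, Mueller and Wang when their tangent spaces are unrestricted. The number $I_k$ is what remains when the first $k$ conditional moments of a small frailty are unknown.

Suppose that $\theta_0\ne0$, that censoring is independent of $X$ given $Z$, and that the regularity conditions of Section 3 hold. Let $\beta\geq 1$ be the known Hölder smoothness of $g_0$. Suppose that $r/(2\beta)>1$ is not an integer, and let $k$ be its integer part. For a sufficiently large composite class with Lipschitz components, we obtain the following local asymptotic minimax variances.

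| Model for $g_0$ | Estimators | Variance |
|---|---|---|
| composite and Hölder | all | $1/I_1$ |
| composite and Hölder | polynomial time, assuming local pseudorandom generators | $1/I_k$ |
| Hölder | all, or polynomial time | $1/I_k$ |

Moreover $I_2<I_1$ and $I_k\asymp k^{-2}$. Under the same assumption, then, this composite structure does not lower the minimax variance of feasible estimators at all. On the other hand, $\sqrt n$ inference does not need such structure. Our estimator is asymptotically normal in every dimension and never estimates $g_0$ at rate $n^{-1/4}$.

Several earlier ideas are used or are closely related.

- Ritov and Bickel (1990) showed that information bounds need not be attainable. The threshold $\beta=r/4$ is familiar from integral functionals (Bickel and Ritov (1988), Birgé and Massart (1995), Robins et al. (2008)). There the rate deteriorates below the threshold; here only the constant does. For recent limits on rates with black-box learners, see Jin and Syrgkanis (2025) and Gu (2026).
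- The extra directions in (2) are higher derivatives of the likelihood. The first is the heterogeneity score of Chesher (1984). Projection on such derivatives is due to Waterman and Lindsay (1996); see also Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024). Elbers and Ridder (1982) and Hahn (1994) study identification and singular information under an unrestricted frailty.
- Averaging local Nelson–Aalen estimators goes back to McKeague and Utikal (1990). Lower bounds from priors with prescribed moments go back to Lepski, Nemirovski and Spokoiny (1999).
- Daniely and Vardi (2021) derived hardness of learning networks from local pseudorandom generators. We use the tree construction of Goldreich, Goldwasser and Micali (1986); compare Applebaum and Raykov (2016).
- Computational gaps are known for detection rates (Berthet and Rigollet (2013)), and gaps in risk constants are known for convex procedures (Celentano and Montanari (2022)). We know of no earlier semiparametric model in which the optimal variance over all polynomial-time estimators has been identified and differs from the information bound.

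Section 2 describes the function classes and the estimator, and Section 3 states the results. Section 4 discusses their limits. The proofs are in Section 5 and the Appendix.

## 2. Methodology

### 2.1. Composite functions and feasible estimators

Let $\mathcal H=\mathcal H_r^\beta([0,1]^r,M)$ be the ball of radius $M$ in the Hölder space of smoothness $\beta>0$. The value $\beta=1$ means Lipschitz.

Let $\mathcal K_q$ consist of the functions obtained from the coordinates $x_1,\dots,x_r$ by at most $q$ operations. An operation either adds two functions already obtained, or composes one of them with a $q$-Lipschitz map $\mathbb R\to[-q,q]$. These are nested additive models of the kind studied by Horowitz and Mammen (2007).

Writing the operations as alternating linear and univariate layers places $\mathcal K_q$ in a composite class of Zhong, Mueller and Wang with rate $\gamma_n=n^{-1/3}$, whatever the value of $r$. Their efficiency theorem assumes both composite structure and bounded derivatives in $x$. Our model $\mathcal K_q\cap\mathcal H$ mirrors these two assumptions.

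An estimator is *polynomial time* if it is computed by possibly randomized Boolean circuits with $n^{O(1)}$ gates, from the data rounded to $O(\log n)$ binary digits. This covers any scheme of network training, tuning, ensembling and debiasing that uses polynomially many floating-point operations.

### 2.2. Estimation

The study ends at time 1. We observe $n$ independent copies of $(T,\Delta,Z,X)$, where $T=\min(U,C)$, $\Delta=1(U\le C)$ and $Z\in\{0,1\}$. For parameters $(\theta,\lambda,g)$ put

$$\rho=e^\theta,\qquad L(t)=\frac{\int_0^t\lambda}{\int_0^1\lambda},\qquad w=e^g\int_0^1\lambda .$$

The cumulative hazard of $U$ is then $\rho^zw(x)L(t)$. Under randomization, the cumulative hazard given $Z=z$ and $X\in c$, for a set $c$, is

$$A_{zc}(t)=-\log\mathbb E\big[\exp\{-\rho^zL(t)w(X)\}\mid X\in c\big].\tag{3}$$

If $c$ is small, this is close to a polynomial in $\rho^zL(t)$ whose coefficients are the same in both arms. The coefficients vary with $c$, but they enter linearly. Averaging over many small sets therefore leaves a finite-dimensional model. The estimator uses this fact in three steps.

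*Stratification.* Fix an integer $k\ge1$ with $2(k+1)\beta>r$, a power of two $J\ge k$, and an exponent $\nu$ with

$$\max\Big\{\frac1{2(k+1)\beta},\frac1{2r}\Big\}<\nu<\frac1r.\tag{4}$$

Let $\ell$ be the smallest power of two that is at least $\max(J,n^\nu)$. Divide $[0,1]^r$ into *blocks* $B$ of side $1/J$ and into *cells* $c$ of side $1/\ell$. Let $N_B$ be the number of cells in a block, and put $t_i=i/J$. In arm $z$ and cell $c$, let $D_{zc}(t)$ count the events up to time $t$, and let $Y_{zc}(t)$ count the subjects with $T\ge t$.

*Correction for smoothness above one.* Let $\mathcal P^0$ be the polynomials on $[0,1]^r$ with degree less than $\beta$ and integral zero. For a function $\gamma$ bounded above and away from zero, put

$$\Psi(\gamma)=-\log\min_{p\in\mathcal P^0}\int\gamma e^p .$$

This is the Donsker–Varadhan formula for a relative entropy, restricted to polynomials. Let the vector $\varphi$ be an orthonormal basis of the polynomials with degree at most $r\beta$ and integral zero. Let $Q(y)$ be the Taylor polynomial of degree $r$ of $y\mapsto\Psi(1+y^\top\varphi)$ at zero. It depends only on $r$ and $\beta$, and it vanishes when $\beta\le1$.

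Write $V\in[0,1]^r$ for the rescaled position of $X$ in its cell, and set

$$\mu_{zc}(t)=\mathbb E\{\varphi(V)\mid T\ge t,Z=z,X\in c\}.$$

Let $\hat Q_{zc}(t)$ be the $U$-statistic for $Q(\mu_{zc}(t))$. That is, each monomial is replaced by the average of the corresponding products over distinct subjects at risk. Set $\hat Q_{zc}(t)=0$ if $Y_{zc}(t)<r$. Define

$$\hat a_{zBi}=\frac1{N_B}\sum_{c\subset B}\Big\{\int_{t_{i-1}}^{t_i}\frac{dD_{zc}}{Y_{zc}}+\hat Q_{zc}(t_i)-\hat Q_{zc}(t_{i-1})\Big\},\qquad \hat v_{zBi}=\frac n{N_B^2}\sum_{c\subset B}\int_{t_{i-1}}^{t_i}\frac{dD_{zc}}{Y_{zc}^2}.$$

*Fitting.* Let $\phi=(\rho,u_1,\dots,u_{J-1},(\kappa_{Bj}))$, with $u_0=0$ and $u_J=1$. The working model for $\hat a$ is

$$F_{zBi}(\phi)=\sum_{j=1}^k\kappa_{Bj}\,\rho^{jz}(u_i^j-u_{i-1}^j).$$

With a dot denoting summation over an index, the starting value $\phi^{(0)}$ is

$$\rho=\frac{\hat a_{1\cdot\cdot}}{\hat a_{0\cdot\cdot}},\qquad u_i=\frac{\sum_{i'\le i}\hat a_{0\cdot i'}}{\hat a_{0\cdot\cdot}},\qquad\kappa_{B1}=\hat a_{0B\cdot},\qquad\kappa_{Bj}=0\quad(j\ge2).$$

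Let $\hat D$ be the Jacobian of $F$ at $\phi^{(0)}$, and let $\hat\Sigma=\operatorname{diag}(\hat v)$. Take $k$ Gauss–Newton steps

$$\phi^{(l+1)}=\phi^{(l)}+\hat W\{\hat a-F(\phi^{(l)})\},\qquad\hat W=(\hat D^\top\hat\Sigma^{-1}\hat D)^{-1}\hat D^\top\hat\Sigma^{-1}.$$

The estimator is $\hat\theta_{k,J}=\log\rho^{(k)}$, or zero if some step is undefined. Its variance estimate is

$$\hat\sigma^2=(\rho^{(0)})^{-2}\big[(\hat D^\top\hat\Sigma^{-1}\hat D)^{-1}\big]_{11}.$$

The $U$-statistics are polynomials in power sums. The whole computation therefore takes one sort and $O(n)$ arithmetic operations.

## 3. Theoretical results

We fix a law $P_0$ satisfying (1) and the following conditions.

(A1) $Z$ is independent of $X$, and $\pi_z=\mathbb P(Z=z)>0$ for $z=0,1$. The covariate $X$ has a Lipschitz density $f$ bounded away from zero.

(A2) $C\le1$, and $C$ is independent of $(U,X)$ given $Z$. The functions $G_z(t)=\mathbb P(C\ge t\mid Z=z)$ are Lipschitz and positive on $[0,1]$.

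(A3) $\theta_0\neq0$, the baseline $\lambda_0$ is bounded and positive on $[0,1]$, and the Hölder norm of $g_0$ is less than $M$.

None of our estimators uses knowledge of $\pi_z$, $f$ or $G_z$. The computational lower bound, and nothing else, needs one more assumption.

(C) For every integer $b\geq2$ there are an integer $d$ and maps $\Gamma_m:\{0,1\}^m\to\{0,1\}^{m^b}$ with two properties. Each output bit depends on at most $d$ input bits. For every $a>0$, circuits with $m^a$ gates distinguish the image of a uniform seed from a uniform string with advantage $o(m^{-a})$.

This is the existence of polynomial-stretch pseudorandom generators in $\mathrm{NC}^0$. It is unproved but standard in cryptography (Ishai et al. (2008), Jain, Lin and Sahai (2021)). Candidates originate with Goldreich (2000); see Applebaum and Lovett (2018).

For a class $\mathcal F$ containing $g_0$, let $\mathcal U_\delta(\mathcal F)$ be the laws that have the same $\pi_z,f,G_z$ as $P_0$ and whose parameters satisfy

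$$g\in\mathcal F,\qquad|\theta-\theta_0|+\|\log(\lambda/\lambda_0)\|_\infty+\|g-g_0\|_\infty\le\delta .$$

The local asymptotic risk of an estimator is

$$\mathcal R(\hat\theta,\mathcal F)=\lim_{K\to\infty}\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathcal U_\delta(\mathcal F)}\mathbb E_P\min\{n(\hat\theta-\theta)^2,K\}.$$

If an estimator has the same centered normal limit along all sequences of laws approaching $P_0$, this risk is its asymptotic variance. The infimum of the risk over a family of estimators is the local asymptotic minimax variance of that family.

We first describe the numbers (2). Let $\underline c$ and $\bar c$ be the minimum and maximum, over $(t,z,x)$, of

$$\rho_0^z\,w_0(x)\,P_0(Z=z,T\ge t\mid X=x).$$

**THEOREM 3.1.** *Under* (A1)–(A3), *$I_1>I_2\ge I_3\ge\cdots$ and*

$$\frac{\underline c}{2k^2}\le I_k\le\frac{\bar c}{2k^2}\qquad(k\ge1).$$

The constants depend on the covariates only through the range of $w_0$. With balanced arms, rare events, little dropout and modest effects, $\underline c/\bar c$ is near one, so $I_1/I_k$ is near $k^2$.

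Next we give the limit distribution of the estimator. No composite structure is assumed.

**THEOREM 3.2.** *Assume* (A1)–(A3), *and let $k\geq1$ satisfy $2(k+1)\beta>r$. For each power of two $J\ge k$ there is a number $\sigma^2_{k,J}$ such that, under any laws $P_n\in\mathcal U_{\delta_n}(\mathcal H)$ with $\delta_n\to0$,*

$$\sqrt n(\hat\theta_{k,J}-\theta_n)\xrightarrow{d}N(0,\sigma_{k,J}^2),\qquad\hat\sigma^2\xrightarrow{p}\sigma^2_{k,J}.$$

*The estimator has a polynomial-time version with the same limit, and $\limsup_{J\to\infty}\sigma^2_{k,J}\le1/I_k$.*

The matching lower bounds are as follows.

**THEOREM 3.3.** *Assume* (A1)–(A3), *and let $k\ge1$ satisfy $2k\beta<r$.*

(i) *Every estimator has $\mathcal R(\hat\theta,\mathcal H)\ge1/I_k$.*

(ii) *Suppose also that $\beta\ge1$, that $g_0\in\mathcal K_{q_0}$ and that* (C) *holds. There is an integer $q_1$, depending only on $r$, $\beta$ and the generators in* (C), *such that for $q\ge q_0+q_1$ every polynomial-time estimator has*

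$$\mathcal R(\hat\theta,\mathcal K_q\cap\mathcal H)\ge1/I_k .$$

The obstacle in (ii) is purely computational, as the next theorem shows. Its proof does not use the efficiency theorem of Zhong, Mueller and Wang.

**THEOREM 3.4.** *Assume* (A1)–(A3) *and $g_0\in\mathcal K_{q_0}$. For all sufficiently large $q$, the infimum of $\mathcal R(\hat\theta,\mathcal K_q\cap\mathcal H)$ over all estimators is $1/I_1$.*

Since $\mathcal R$ increases with the function class, the four theorems combine at once.

**COROLLARY 3.5.** *Assume* (A1)–(A3), (C), *$\beta\ge1$ and $g_0\in\mathcal K_{q_0}$, and let $q$ be sufficiently large. If $r/(2\beta)>1$ is not an integer, then*

$$\inf_{\hat\theta}\mathcal R(\hat\theta,\mathcal K_q\cap\mathcal H)=\frac1{I_1},\qquad\inf_{\hat\theta\ \mathrm{polynomial\ time}}\mathcal R(\hat\theta,\mathcal K_q\cap\mathcal H)=\frac1{I_{\lfloor r/(2\beta)\rfloor}}.$$

*Whether or not $r/(2\beta)$ is an integer, the two infima are equal when $r<4\beta$ and differ when $r>4\beta$.*

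For example, take $\beta=2$ and $r=13$, so that $k=3$. If $\underline c/\bar c$ is near one, a polynomial-time analysis needs asymptotically about nine times the sample size suggested by the classical bound to guarantee the same precision.

## 4. Discussion

Under (C), a composite risk function can contain variation that exhaustive search would learn, but that every feasible algorithm sees as random. For such an algorithm this variation is a frailty. When $r>4\beta$, the conditions of Corollary 3.5 therefore rule out any polynomial-time estimator with the locally uniform limit $N(0,1/I_1)$. This is the limit on which the usual standard errors rely.

Like every minimax bound, ours concerns a neighborhood of laws. It does not prevent a trained network from doing well on particular functions. The results are also asymptotic. Our estimator needs well-populated cells, hence very large samples when $r$ is large, and we make no finite-sample claim for it.

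Several cases are not settled. When $r/(2\beta)=k\ge2$ is an integer, we only locate the variance between $1/I_{k-1}$ and $1/I_k$. The estimator uses $\beta$, and its analysis excludes $\theta_0=0$. The components of our composite functions are Lipschitz, although the functions themselves have smoothness $\beta$; classes whose components are all smoother may have a different bound. Finally, we do not treat confounded treatments or covariate-dependent censoring.

## 5. Proofs of theorems

### 5.1. Notation

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$, and $|B|$ for the volume of $B$. Put

$$y_0(t,z,x)=\pi_zf(x)G_z(t)\exp\{-\rho_0^zw_0(x)L_0(t)\}.$$

This function is positive and uniformly continuous, and

$$P_0(\Delta=1,Z=z,T\in dt,X\in dx)=\rho_0^zw_0(x)\,y_0(t,z,x)\,dL_0(t)\,dx.\tag{5}$$

Let $\mathcal M(t)=\Delta1(T\le t)-H(t\wedge T)$ be the counting process martingale under $P_0$. For bounded $a$ it satisfies

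$$\mathbb E\Big\{\int a(t,Z,X)\,d\mathcal M\Big\}^2=\mathbb E\{\Delta a(T,Z,X)^2\}.$$

### 5.2. Proof of Theorem 3.1

Use $u=L_0(t)$ as the time scale. In each arm the measure (5) has a density between $\underline c$ and $\bar c$ with respect to $f(x)\,du\,dx$. Let $e_z(u,x)$ be the expression in braces in (2), evaluated in arm $z$. Then

$$e_1-e_0=1-\sum_{j=1}^{k-1}a_j(x)w_0(x)^j(\rho_0^j-1)u^j .$$

This is a polynomial in $u$ of degree less than $k$ that equals 1 at $u=0$. The orthonormal Legendre polynomials on $[0,1]$ have squared values $2j+1$ at zero. Hence the smallest squared $L^2$ norm of such a polynomial is $1/\sum_{j<k}(2j+1)=k^{-2}$.

The inequality $e_0^2+e_1^2\ge(e_1-e_0)^2/2$ now gives the lower bound. Because $\rho_0\ne1$, we can choose the products $a_jw_0^j$ to be constants for which $e_1-e_0$ is the extremal polynomial. We can then choose $h$ so that $e_0=-e_1$. This gives the upper bound.

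Monotonicity in $k$ is clear, so it remains to show $I_2<I_1$. The measure (5) is comparable to a product measure. The sums $h(T)+a(X)$ therefore form a closed subspace of its $L^2$ space. Let $e=Z-h(T)-a(X)$ be the residual after projecting $Z$ on this subspace.

The normal equation for $a$ gives $a(x)=A(w_0(x))$. Here $A(w)$ is the mean of $z-h(t)$ under the law on $(z,t)$ proportional to

$$\pi_zG_z(t)\rho_0^ze^{-\rho_0^zwL_0(t)}\,dL_0(t).$$

The function $A$ is smooth, and differentiation gives

$$A'(w_0(x))=-\mathbb E\{e\,\rho_0^ZL_0(T)\mid\Delta=1,X=x\}.$$

Suppose $I_2=I_1$. Then the right-hand side vanishes for almost every $x$. By continuity, $A'$ vanishes on the range of $w_0$, which is connected. So $a$ is constant, and we absorb it into $h$.

Now write $\rho_0^Z=1+(\rho_0-1)\{e+h(T)\}$ and use the orthogonality of $e$ to functions of $T$. We obtain

$$0=\mathbb E\{\Delta e\rho_0^ZL_0(T)\}=(\rho_0-1)\,\mathbb E\{\Delta e^2L_0(T)\}.$$

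This forces $I_1=0$, which contradicts the lower bound. ∎

### 5.3. Proof of Theorem 3.2

*Step 1: reduction to the working model.* Let $\phi_n$ have entries $\rho_n$, $L_n(t_i)$ and the block averages of the coefficients $\kappa_{cj}$ of Lemma 2. Then $\phi_n\to\phi_0$, where $\phi_0$ has entries

$$\rho_0,\qquad u_i=L_0(t_i),\qquad\kappa_{B1}=|B|^{-1}\int_Bw_0,\qquad\kappa_{Bj}=0\quad(j\ge2).$$

By (4), the remainder in Lemma 2 is $o(n^{-1/2})$.

If $\beta>1$ we must also control $\hat Q$. Fix $t$, and condition on the arms, the cells and the indicators of $T\ge t$. By (11), we may assume $Y_{zc}(t)\asymp n/\ell^r$ for all $z$ and $c$. The statistics $\hat Q_{zc}(t)$ are then independent and unbiased for $Q(\mu_{zc}(t))$.

The polynomial $Q$ has no constant or linear term, and $\mu_{zc}(t)=O(1/\ell)$. Hoeffding's decomposition therefore bounds the variance of each statistic by a constant times $\ell^{-2}/Y_{zc}(t)+1/Y_{zc}(t)^2$. A block average has variance $O(\ell^{-2}/n+\ell^r/n^2)=o(1/n)$.

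Lemmas 1 and 2 now give, with $\Sigma=\operatorname{diag}(v)$,

$$\sqrt n\,\epsilon_n\xrightarrow{d}N(0,\Sigma),\qquad\hat\Sigma\xrightarrow{p}\Sigma,\qquad\text{where }\epsilon_n=\hat a-F(\phi_n).\tag{6}$$

*Step 2: the Jacobian.* Let $D$ be the Jacobian of $F$ at $\phi_0$. Let $m_{ji}$ be the mean of $u^j$ over $[u_{i-1},u_i]$. For a direction $\dot\phi$,

$$(D\dot\phi)_{zBi}=F_{zBi}(\phi_0)\Big\{\frac{\dot\rho}{\rho_0}z-h_i-\sum_{j=0}^{k-1}\alpha_{Bj}\rho_0^{jz}m_{ji}\Big\},\tag{7}$$

where

$$h_i=-\frac{\dot u_i-\dot u_{i-1}}{u_i-u_{i-1}},\qquad\alpha_{Bj}=-\frac{(j+1)\dot\kappa_{B,j+1}}{\kappa_{B1}}.$$

Suppose $D\dot\phi=0$, and subtract the braces of the two arms. The polynomial

$$\frac{\dot\rho}{\rho_0}-\sum_{j\ge1}\alpha_{Bj}(\rho_0^j-1)u^j$$

then has mean zero on $J\ge k$ intervals with disjoint interiors. Its degree is less than $k$, so it vanishes identically. Thus $\dot\rho=0$ and $\alpha_{Bj}=0$ for $j\ge1$.

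It follows that $h_i=-\alpha_{B0}$ for all $i$ and $B$. Since $\sum_ih_i(u_i-u_{i-1})=0$, these quantities vanish too. Hence $D$ is injective.

*Step 3: the iteration.* Put $e_l=\phi^{(l)}-\phi_n$ and $\tau_n=\ell^{-2\beta}+n^{-1/2}$. The formulas for $\phi^{(0)}$ are smooth near $F(\phi_0)$, and they invert $F$ exactly when $\kappa_{Bj}=0$ for $j\ge2$. In $\phi_n$ these coefficients are $O(\ell^{-2\beta})$. Hence $e_0=O_p(\tau_n)$, and $\hat W$ converges in probability to $(D^\top\Sigma^{-1}D)^{-1}D^\top\Sigma^{-1}$.

Since $\hat W\hat D$ is the identity,

$$e_{l+1}=\hat W\epsilon_n-\hat W\{F(\phi_n+e_l)-F(\phi_n)-\hat De_l\}=\hat W\epsilon_n+O_p\{(\|e_0\|+\|e_l\|)\|e_l\|\}.$$

Induction gives $e_l=O_p(n^{-1/2}+\tau_n^{l+1})$, and therefore

$$e_k=\hat W\epsilon_n+O_p(\tau_nn^{-1/2}+\tau_n^{k+1}).$$

The remainder is $o_p(n^{-1/2})$ by (4). Together with (6), this proves both convergence statements, with $\sigma^2_{k,J}=\rho_0^{-2}[(D^\top\Sigma^{-1}D)^{-1}]_{11}$.

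*Step 4: the variance.* By (7) and the formula for a partitioned inverse,

$$\sigma_{k,J}^{-2}=\min_{h,\alpha}\sum_{z,B,i}\frac{F_{zBi}(\phi_0)^2}{v_{zBi}}\Big\{z-h_i-\sum_{j=0}^{k-1}\alpha_{Bj}\rho_0^{jz}m_{ji}\Big\}^2.$$

By (5) and the uniform continuity of $w_0$ and $y_0$, each weight equals

$$\{1+o(1)\}\,P_0(\Delta=1,Z=z,X\in B,t_{i-1}<T\le t_i),$$

uniformly as $J\to\infty$. In particular, the minimum stays bounded.

View $m_{ji}$ as a step function of $u$. It converges uniformly to $u^j$, so the Gram matrix of these $k$ step functions has a nonsingular limit. Subtracting the two arms as in Step 2 then shows that $\sum_B|B|\alpha_{Bj}^2$ stays bounded at the minimizer, for each $j\ge1$.

Replacing $m_{ji}$ by $L_0(T)^j$ therefore changes the root of the objective by $o(1)$. After this replacement the residual has the form in (2), with $a_j=\alpha_{Bj}w_0^{-j}$ on $B$. Hence $\liminf_J\sigma_{k,J}^{-2}\ge I_k$.

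*Step 5: finite precision.* Round the data and the coefficients of $\varphi$ and $Q$ down to $\lceil3\log_2n\rceil$ digits. Cell memberships and the risk sets at the times $t_i$ are unchanged. The time $T$ has a bounded density on $[0,1)$, so with probability tending to one no new ties arise, among the times or with the grid. On that event $\hat v$ is unchanged and $\hat a$ changes by $O(1/n)$, so (6) still holds.

The remaining work is a fixed number of rational operations on numbers of polynomial length, and one logarithm computed to accuracy $1/n$. ∎

### 5.4. Proof of Theorem 3.3

Fix a power of two $J$, a bounded function $h$, and functions $a_0,\dots,a_{k-1}$ that are constant on blocks. Let $I(h,a)$ be the expectation in (2). Such step functions are dense in $L^2$, so the infimum of $I(h,a)$ over these choices is $I_k$.

Fix also $S>0$ and $\varepsilon\in(0,1/4)$. Let $\psi:[0,1]\to[0,1]$ be smooth, supported in $[\varepsilon,1-\varepsilon]$ and equal to 1 on $[2\varepsilon,1-2\varepsilon]$.

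*Step 1: the alternatives.* Here the cells are finer than those of Section 2.2. Choose $\nu\in(1/r,1/(2k\beta))$, and then an integer $b\geq1$ with

$$\nu k\{\beta+(r+4)/b\}<1/2.$$

Let $m$ be the smallest power of two above $n^{\nu/b}$. Put $\ell=m^b$ and $\eta=\ell^{-\beta}m^{-r-4}$. Then

$$n/\ell^r\to0,\qquad\sqrt n\,\eta^k\to\infty.\tag{8}$$

Let $c(x)$ and $B(x)$ be the cell and block containing $x$. Put $\omega(x)=\prod_{l=1}^r\psi(\ell x_l-\lfloor\ell x_l\rfloor)$.

Choose distinct points $\zeta(\xi)\in(-1,1)$, indexed by $\xi\in\{0,1\}^k$. Consider the map that sends these points to their moments $2^{-k}\sum_\xi\zeta(\xi)^j$, $1\le j\le k$. Its Jacobian is of Vandermonde type and has rank $k$, so the map has a smooth local right inverse.

We use this inverse to move the moments linearly in a parameter $s$. By (8), for large $n$ and $|s|\le S$ we obtain points $\zeta_s(B,\xi)\in(-1,1)$, smooth in $s$, with

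$$\frac d{ds}\,2^{-k}\sum_\xi\zeta_s(B,\xi)^j=\frac{(-1)^j(j-1)!\,a_{j-1}(B)}{\sqrt n\,\eta^j}\quad(1\le j\le k),\qquad\Big|\frac{d\zeta_s}{ds}\Big|\lesssim\frac1{\sqrt n\,\eta^k}.\tag{9}$$

Given a label $\xi_c\in\{0,1\}^k$ for each cell, define a law by

$$\theta=\theta_0+\frac s{\sqrt n},\qquad\lambda=\lambda_0e^{-sh/\sqrt n},\qquad g(x)=g_0(x)+\log\{1+\eta\,\omega(x)\,\zeta_s(B(x),\xi_{c(x)})\}.\tag{10}$$

The function $g-g_0$ is smooth, and its derivatives of order $j$ are $O(\eta\ell^j)$. Its Hölder norm is therefore $O(\eta\ell^\beta)=o(1)$. For each $\delta>0$, all these laws eventually lie in $\mathcal U_\delta(\mathcal H)$.

*Step 2: the Fisher information under random labels.* Let the labels be independent and uniform. Given all the pairs $(Z_i,X_i)$, different cells are then independent.

Let $\mathcal L_i(s,y)$ be the conditional likelihood ratio of $(T_i,\Delta_i)$, relative to $P_0$, when the hazard is multiplied by

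$$\exp[s\{Z_i-h(t)\}/\sqrt n]\,\{1+y\omega(X_i)\}.$$

As a function of $(s/\sqrt n,y)$ near the origin, it is bounded away from zero and has bounded derivatives of each order. Let $\mathcal L_c$ be the product of the $\mathcal L_i$ over the $n_c$ subjects in cell $c$. The likelihood ratio of the cell is

$$\bar{\mathcal L}_c(s)=2^{-k}\sum_\xi\mathcal L_c\big(s,\eta\zeta_s(B,\xi)\big).$$

Differentiate in $s$, and expand $\partial_y\mathcal L_c$ around $y=0$ to order $k-1$. The remainder of this expansion contributes $O(C^{n_c}\eta^{k+1}|d\zeta_s/ds|)$. Using (9), we find

$$\sqrt n\,\bar{\mathcal L}_c'(s)=\sqrt n\,\partial_s\mathcal L_c(s,0)+\sum_{j=1}^k\frac{(-1)^j}j\,a_{j-1}(B)\,\partial_y^j\mathcal L_c(s,0)+O(C^{n_c}\eta).$$

Consequently, for a larger constant $C$, the cell has information at most $C^{n_c}/n$. Each cell has probability $O(\ell^{-r})$. The total expected information of the cells with $n_c\ge2$ is thus at most

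$$\frac{\ell^r}n\sum_{j\ge2}\frac{(C'n\ell^{-r})^j}{j!}\lesssim\frac n{\ell^r}\to0 .$$

For a single subject, $\mathcal L_i(0,y)=(1+y\omega)^\Delta e^{-y\omega H(T)}$. Therefore

$$\partial_y^j\mathcal L_i(0,0)=\omega^j\big[\{-H(T)\}^j+j\Delta\{-H(T)\}^{j-1}\big]=(-1)^{j-1}j\,\omega^j\int H^{j-1}d\mathcal M .$$

When $n_c=1$ we thus have, uniformly, $\bar{\mathcal L}_c=1+o(1)$ and

$$\sqrt n\,\frac{\bar{\mathcal L}'_c}{\bar{\mathcal L}_c}=\int\Big\{Z-h(t)-\sum_{j=0}^{k-1}a_j(X)\omega(X)^{j+1}H(t)^j\Big\}d\mathcal M+o(1).$$

Since $\mathbb P\{\omega(X)\ne1\}\lesssim\varepsilon$, the information about $s$ in the whole sample is at most

$$I(h,a)+C_1\varepsilon+o(1),$$

uniformly in $|s|\le S$. The constant $C_1$ does not depend on $\varepsilon$ or $S$.

*Step 3: proof of* (i). Give $s$ the prior density $S^{-1}\cos^2\{\pi s/(2S)\}$ on $[-S,S]$. The van Trees inequality (Gill and Levit (1995)) states that if the Fisher information is at most $\mathcal I$, every estimator of $s$ has Bayes mean squared error at least $(\mathcal I+\pi^2/S^2)^{-1}$.

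Let $\hat s$ be $\sqrt n(\hat\theta-\theta_0)$ clipped to $[-S,S]$. Under each law (10),

$$(\hat s-s)^2\le\min\{n(\hat\theta-\theta)^2,4S^2\}.$$

A supremum over laws dominates an average over them. Hence

$$\mathcal R(\hat\theta,\mathcal H)\ge\{I(h,a)+C_1\varepsilon+\pi^2/S^2\}^{-1}.$$

Let $S\to\infty$ and $\varepsilon\to0$, and then take the infimum of $I(h,a)$.

*Step 4: proof of* (ii). Take from (C) a map $\Gamma$ with $m$ inputs and $m^{b+1}=m\ell$ outputs. Split its output into $\ell$ strings of length $m$. This defines maps $\Gamma^0,\dots,\Gamma^{\ell-1}$ from $\{0,1\}^m$ to itself. For a uniform seed $\varsigma$ and a cell $c=(c_1,\dots,c_r)$, let

$$\xi_c=\text{the first }k\text{ bits of }\ \Gamma^{c_r}\circ\cdots\circ\Gamma^{c_1}(\varsigma).$$

Since $\beta\ge1$, Lemma 3 applies. For large $n$ and every seed, the function $g$ in (10) belongs to $\mathcal K_{q_0+q_1}$. The integer $q_1$ does not depend on $J$, $h$, $a$, $S$ or $\varepsilon$.

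The labels come from a tree with at most $r\ell^r$ applications of $\Gamma$. Replace the outputs of these applications by uniform strings, one at a time, in breadth-first order. At each replacement the input of $\Gamma$ is uniform and is used nowhere else. The rest of the tree can be simulated by a circuit of size polynomial in $m$.

By (C), each replacement changes the acceptance probability of a polynomial-size circuit by less than any inverse power of $m$. Such circuits therefore distinguish the array $(\xi_c)$ from independent uniform labels with advantage $o(1)$. Randomized circuits are covered by fixing their coins.

Now fix $s$ and a polynomial-time estimator. A rounded observation has polynomially many possible values. We can hard-wire the law of the cell, and the law of the rounded observation given each pair $(c,\xi_c)$, to accuracy $n^{-2}$ in total variation. A circuit of size polynomial in $m$ can then do the following:

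1. Read the labels and simulate $n$ rounded observations.
2. Run the estimator on them.
3. Accept with probability $(\hat s-s)^2/(4S^2)$, up to an error $O(1/n)$.

It follows that the mean of $(\hat s-s)^2$ differs by $o(1)$ between the two label distributions. By bounded convergence, so does the Bayes risk. The bound of Step 3 therefore holds for a prior supported on $\mathcal U_\delta(\mathcal K_q\cap\mathcal H)$. ∎

### 5.5. Proof of Theorem 3.4

*Lower bound.* Use the notation of Section 5.4 with $k=1$ and $\ell=J$. Take $\theta$ and $\lambda$ as in (10), and put

$$g=g_0+\log(1-s\,\omega a_0/\sqrt n).$$

Apply Lemma 3 with a constant map $\Gamma$, fixed large $m$ and fixed $\eta$. It shows that $g\in\mathcal K_q$ for large $n$, once $q-q_0$ exceeds a constant depending only on $r$. Also $g\in\mathcal H$ for large $n$.

This is a smooth parametric family with independent observations. Its information is at most $I(h,a)+C_1\varepsilon+o(1)$. Step 3 of Section 5.4 gives the lower bound $1/I_1$.

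*Upper bound.* We replace the cubic cells by learned ones. The regression of $1(Z=0,T=1)$ on $X$ is

$$\chi(x)=\pi_0G_0(1)e^{-w(x)},$$

and it belongs to $\mathcal K_{q+1}$. That class involves finitely many sequences of operations, each with boundedly many Lipschitz maps on bounded intervals. Its supremum-norm entropy at radius $\epsilon$ is therefore $O(1/\epsilon)$.

We use the following fact (Györfi et al. (2002), Theorem 7.1). Suppose the responses and $K$ fixed candidate functions take values in $[0,1]$. The least squares choice based on $n_1$ observations then has expected squared $L^2$ error at most twice that of the best candidate, plus $C(1+\log K)/n_1$.

Apply this to the first $n_1=\lceil n^{5/6}\rceil$ observations, with a net of radius $n_1^{-1/3}$ clipped to $[0,1]$. We obtain $\tilde\chi$ with $\mathbb E\|\tilde\chi-\chi\|_{L^2}^2\lesssim n^{-5/9}$, uniformly over the model.

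Divide the blocks into equal cubes, of order $n^{1/4}$ in total. Split each cube into $\lceil n^{2/3}\rceil$ cells of equal volume, in increasing order of $\tilde\chi$. This gives $N\asymp n^{11/12}$ cells. Within one cube, the oscillations of $\tilde\chi$ over the cells sum to at most 1. Near $P_0$, $w$ is a uniformly Lipschitz function of $\chi$. Hence

$$\frac1N\sum_c\operatorname{Var}\{w(X)\mid X\in c\}\lesssim\|\tilde\chi-\chi\|^2_{L^2}+n^{-2/3}=o_p(n^{-1/2}).$$

A second-order expansion of (3) gives

$$A_{zc}(t)=\rho^zL(t)\,\mathbb E\{w(X)\mid X\in c\}+O\big[\operatorname{Var}\{w(X)\mid X\in c\}\big].$$

Run the estimator of Section 2.2 on the remaining observations, using these cells, $k=1$ and $Q=0$. Lemma 1, applied conditionally on the first $n_1$ observations, yields (6). Steps 2–4 of Section 5.3 then show that the risk is $\sigma^2_{1,J}$ and that $\limsup_J\sigma_{1,J}^2\le1/I_1$. ∎

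## APPENDIX: KEY LEMMAS

**LEMMA 1.** *Assume* (A1)–(A3), *and let $P_n\in\mathcal U_{\delta_n}(\mathcal H)$ with $\delta_n\to0$. Partition the blocks into $N\le n^{1-\epsilon}$ deterministic cells of equal volume, where $\epsilon>0$ is fixed and the largest diameter tends to zero. Then the variables*

$$\frac{\sqrt n}{N_B}\sum_{c\subset B}\int_{t_{i-1}}^{t_i}\Big(\frac{dD_{zc}}{Y_{zc}}-dA_{zc}\Big)$$

*converge jointly to independent centered normal variables with variances*

$$v_{zBi}=\frac1{|B|^2}\int_B\int_{t_{i-1}}^{t_i}\frac{\rho_0^zw_0(x)}{y_0(t,z,x)}\,dL_0(t)\,dx.$$

*Moreover, $\hat v_{zBi}\to v_{zBi}$ in probability.*

PROOF. The count $Y_{zc}(t)$ is binomial, with mean of order $n/N\ge n^\epsilon$. The logarithm of this mean is uniformly Lipschitz in $t$. Apply Bernstein's inequality on a fine fixed grid of times, then use monotonicity in $t$ and a union bound. This gives

$$\max_{z,c}\sup_{t\le1}\big|Y_{zc}(t)/\mathbb EY_{zc}(t)-1\big|\xrightarrow p0.\tag{11}$$

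Given arm and cell, $U$ and $C$ are independent, and $U$ has cumulative hazard $A_{zc}$. The processes $D_{zc}-\int Y_{zc}\,dA_{zc}$ are therefore orthogonal martingales. The relevant filtration records arms, cells, events and censorings, but not the exact covariates.

By (11), with probability tending to one the variables of the lemma are integrals against these martingales, with integrands of order $n^{-1/2}$. Their predictable variations are

$$\frac n{N_B^2}\sum_{c\subset B}\int_{t_{i-1}}^{t_i}\frac{dA_{zc}}{Y_{zc}}.$$

For any points $x_c\in c$, we have uniformly

$$dA_{zc}=\{1+o(1)\}\rho_0^zw_0(x_c)\,dL_0,\qquad\mathbb EY_{zc}(t)=\{1+o(1)\}\,\frac nN\,y_0(t,z,x_c).$$

Since $N_B=N|B|$, the predictable variations converge to $v_{zBi}$. The predictable covariations are zero.

Rebolledo's theorem (Andersen et al. (1993), Theorem II.5.1) states that martingales with vanishing jumps and deterministic limits for their predictable variations have the corresponding normal limit. It also states that their optional variations, here $\hat v$, have the same limits. ∎

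**LEMMA 2.** *Assume* (A1)–(A3). *For a law in $\mathcal U_1(\mathcal H)$ and a cubic cell $c$ of side $1/\ell$, with $\ell$ large, there are numbers $\kappa_{cj}$, not depending on $z$ or $t$, such that*

$$A_{zc}(t)+Q(\mu_{zc}(t))=\sum_{j=0}^k\kappa_{cj}\{\rho^zL(t)\}^j+O(\ell^{-(k+1)\beta}+\ell^{-r}).$$

*Here $\kappa_{c1}=\ell^r\int_cw+O(\ell^{-\beta})$, and $\kappa_{cj}=O(\ell^{-j\beta})$ for $j\ge2$. The polynomial $Q$ has no constant or linear term. If $\beta>1$, then $\mu_{zc}(t)=O(1/\ell)$. All bounds are uniform.*

PROOF. The map $(\gamma,p)\mapsto\int\gamma e^p$ is smooth on $L^\infty\times\mathcal P^0$, and it is convex in $p$ for positive $\gamma$. At $(1,0)$ its gradient in $p$ vanishes and its Hessian in $p$ is positive definite.

By the implicit function theorem, the minimizer is a smooth function of $\gamma$ near 1, and it is $O(\|\gamma-1\|_\infty)$. Hence $\Psi$ has bounded derivatives up to any fixed order in a neighborhood of 1. Also $\Psi(1)=0$, and the derivative of $\Psi$ at 1 is $\dot\gamma\mapsto-\int\dot\gamma$. This proves the claim about $Q$.

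By the definition of $\Psi$, every polynomial $p$ of degree less than $\beta$ satisfies

$$\Psi(\gamma e^{-p})=\Psi(\gamma)+\int p.\tag{12}$$

Rescale the cell to $[0,1]^r$. The density $f_c$ of $V$ is $1+O(1/\ell)$. Write $w=p+R$, where $p$ is a polynomial of degree less than $\beta$ and $\|R\|_\infty\lesssim\ell^{-\beta}$. Put $u=\rho^zL(t)$. By (A1) and (A2), the density of $V$ among the subjects at risk is

$$\gamma_u=f_c\,e^{-uR}\,e^{-\{up-A_{zc}(t)\}}.$$

Identity (12) gives

$$A_{zc}(t)+\Psi(\gamma_u)=u\int p+\Psi(f_ce^{-uR}).$$

Expand the last term in $u$ to order $k$. The $j$th coefficient is $O(\|R\|_\infty^j)$ and does not depend on $z$ or $t$. The remainder is $O(\|R\|_\infty^{k+1})$.

It remains to compare $\Psi(\gamma_u)$ with $Q(\mu_{zc}(t))$. If $\beta\le1$, both are zero.

If $\beta>1$, then $w$ is Lipschitz. Hence $\gamma_u=1+O(1/\ell)$ and $\mu=\mu_{zc}(t)=O(1/\ell)$. The difference between $\gamma_u$ and $1+\mu^\top\varphi$ is orthogonal to all polynomials of degree at most $r\beta$. The minimizers defining $\Psi$ at these two functions are both $O(1/\ell)$. For any $p'\in\mathcal P^0$ of that size, expanding $e^{p'}$ to order $r$ gives

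$$\int(\gamma_u-1-\mu^\top\varphi)e^{p'}=O(\ell^{-r-1}).$$

Therefore

$$\Psi(\gamma_u)=\Psi(1+\mu^\top\varphi)+O(\ell^{-r-1})=Q(\mu)+O(\ell^{-r-1}).\qquad∎$$

**LEMMA 3.** *Let each output of $\Gamma:\{0,1\}^m\to\{0,1\}^{m\ell}$ depend on at most $d$ inputs, where $\ell$ is a multiple of $J$. Define $\omega$ and the labels $\xi_c$ as in Section* 5.4, *from any seed. There is an integer $q_1=q_1(r,d,k)$ with the following property. For fixed $J$ and $\psi$, all large $m$, all $0<\eta\le\ell^{-1}m^{-r-4}$ and all numbers $\zeta(B,\xi)\in[-1,1]$,*

$$x\mapsto\log\{1+\eta\,\omega(x)\,\zeta(B(x),\xi_{c(x)})\}\quad\text{belongs to }\mathcal K_{q_1-1}.$$

PROOF. Let $\mathcal X$ be the set on which every $\ell x_l$ has fractional part in $[\varepsilon,1-\varepsilon]$. The function $\omega$ vanishes outside $\mathcal X$.

Say that an integer-valued function $I$ is *carried at scale $\delta$* if $\delta I$ agrees on $\mathcal X$ with a function built from sums and from 1-Lipschitz maps bounded by 1. The number of operations may depend only on $r$, $d$ and $k$. All scaled values below lie in $[0,1]$, so a function carried at one scale is carried at every smaller scale.

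*Table lookups.* The cell index $c_l=\lfloor\ell x_l\rfloor$ is carried at scale $\varepsilon/\ell$, by interpolating linearly across the gaps of $\mathcal X$.

Suppose $I\in\{0,\dots,m-1\}$ is carried at scale $\delta\le\varepsilon/(\ell m)$. Then so is $mc_l+I$, which determines the pair $(c_l,I)$. Any function of this pair with values in $\{0,\dots,m-1\}$ is then carried at scale $\delta/m$, by linear interpolation on $\delta\mathbb Z$.

*The labels.* Consider bit $I$ of the string $\Gamma^{c_l}\circ\cdots\circ\Gamma^{c_1}(\varsigma)$. It is a Boolean function of $d$ bits of the preceding string. The positions of those bits, and the truth table of the Boolean function, depend only on $(c_l,I)$.

Start from the first $k$ positions of the last string and work backward. After $r$ rounds of lookups we have all the required positions in the seed. One more round gives the seed bits themselves. These bits, the truth tables met on the way and the $r$ indices of $B(x)$ are thus all carried at scale $\varepsilon/(\ell m^{r+2})$.

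The length of this list depends only on $r$, $d$ and $k$. Each entry takes at most $\max(J,2^{2^d})$ values. For large $m$, the positional code of the list is therefore an integer below $m$, and it is carried at scale $\varepsilon/(\ell m^{r+3})\ge2\eta$.

The code determines $B(x)$ and $\xi_{c(x)}$. One further interpolation gives a function that is bounded by $\eta$ and equals $\eta\zeta(B(x),\xi_{c(x)})$ on $\mathcal X$.

*The envelope.* For large $m$, each function $\eta\psi(\ell x_l-\lfloor\ell x_l\rfloor)$ is 1-Lipschitz. So is $\vartheta(y)=\min(y^2,4\eta^2)/(4\eta)$, and

$$yy'/\eta=\vartheta(y+y')-\vartheta(y-y')\qquad\text{for }|y|,|y'|\le\eta .$$

Using this identity $r$ times produces $\eta\omega\zeta$ on the whole cube. Finally, $\log(1+y)$ is 2-Lipschitz on $[-1/2,1/2]$. ∎
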